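# A Short Convergence Proof for Duality-free Stochastic Composition Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the methods SCDF-SVRG and SCDF-SAGA of Liu, Liu and Tao for minimizing a regularized composition of two finite sums. We derive their linear convergence from two elementary lemmas, for both convex and non-convex individual functions. For the first main theorem of that paper we obtain the printed contraction factor and step size. The printed mini-batch size suffices if it is at least nine, and one additional sample suffices in general. Counterexamples show that none of the four printed theorems holds without correction. We prove the other three in corrected form, with conditions that do not depend on the starting point.

## 1 Introduction

Policy evaluation and mean-variance optimization both lead to problems of the form

$$
\min_{x\in\mathbb R^N}\Big\{P(x)=\frac1n\sum_{i=1}^nF_i\Big(\frac1m\sum_{j=1}^mG_j(x)\Big)+\frac\lambda2\|x\|^2\Big\},\tag{1}
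$$

where $F_i:\mathbb R^M\to\mathbb R$ and $G_j:\mathbb R^N\to\mathbb R^M$ are smooth. The inner average costs $m$ queries, and replacing it by a sample biases the gradient.

Liu, Liu and Tao [1] introduced the stochastic composition duality-free (SCDF) methods for (1). These treat the outer sum by duality-free SDCA and the inner sum by SVRG or SAGA. The main result of [1] is linear convergence when $P$ is strongly convex. It is stated as four theorems, according to the estimator and the convexity of the individual functions, and rests on more than thirty lemmas.

This paper makes three contributions:

- We reduce all four cases to one estimator bound and one recursion. The proof uses no function-value gaps or level sets, and none of the tuning parameters $q,d$ of [1].
- We bound the bias with the factor $1/(A-1)$, where $A$ is the mini-batch size, although the inner value and its Jacobian share their samples. A short induction then gives the printed rate of [1, Theorem 1].
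- We show by examples that the printed statements need correcting. The convergence proof does not use these examples.

The complete convergence proof is in Appendices A–D and relies on no result from the papers cited.

### 1.1 Related work

SVRG [2] and SAGA [3] converge linearly on a single strongly convex finite sum. Hofmann et al. [4] analyzed them together through the rate at which their memory is refreshed, and we treat the SAGA table as in [3, 4]. Zhu, Heath and Mitra [5] recently gave a short common analysis of SAG, SAGA and IAG, also for a single sum.

Shalev-Shwartz [6] introduced duality-free SDCA and allowed non-convex components. The potential function used in [1] and here is his. So is the cancellation of the squared update in Lemma 2, which is an inexact-gradient form of his computation.

For composition problems, Lian, Wang and Liu [7] introduced the SVRG estimators of the inner function and its Jacobian, with the mini-batch variance bounds that we reprove in Lemma 1. Zhang and Xiao [8] analyzed a composite SAGA method. These two algorithms do not use the duality-free update.

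Finally, controlling stale information by induction on a bound for all earlier errors is familiar from delayed and incremental gradient methods [9, 10]. We apply this idea within an SVRG epoch.

## 2 Preliminaries

As in [1], $\|\cdot\|$ is the Euclidean norm, which for matrices is the Frobenius norm. Write $G=\frac1m\sum_jG_j$, $F=\frac1n\sum_iF_i$, $f_i=F_i\circ G$ and $f=F\circ G$.

Throughout, $P$ is $\lambda$-strongly convex; equivalently, $f$ is convex. Let $x^*$ be the minimizer and $\beta_i^*=-\nabla f_i(x^*)$, so that $\frac1n\sum_i\beta_i^*=\lambda x^*$. The assumptions are those of [1].

**Assumption 1.** All indices $i\in[n]$ and $j\in[m]$ are drawn uniformly and independently.

**Assumption 2.** For all $i$ and $j$, $\nabla F_i$ is bounded by $B_F$ and is $L_F$-Lipschitz, and the Jacobian $\partial G_j$ is bounded by $B_G$ and is $L_G$-Lipschitz.

**Assumption 3** (convex case only). For all $i,x,y$,
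$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le 2L_f\big(f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\big).$$

For a mini-batch size $A$, put
$$
U=B_G^4L_F^2,\qquad V=B_F^2L_G^2,\qquad L=\sqrt U+\sqrt V,\qquad \gamma=\frac1\lambda\sqrt{\frac U{A-1}}.
$$
If $A=1$, put $\gamma=3\sqrt U/\lambda$ instead. Note that $L^2\le2(U+V)$.

## 3 The duality-free step for stochastic composition

Both methods keep a point $x$, vectors $\beta_1,\dots,\beta_n$ and reference points $\phi_1,\dots,\phi_m$. One step draws $j_1,\dots,j_A\in[m]$ and $i\in[n]$, and forms

$$
\begin{aligned}
\hat G&=\frac1A\sum_{t=1}^A\big(G_{j_t}(x)-G_{j_t}(\phi_{j_t})\big)+\frac1m\sum_{j=1}^mG_j(\phi_j),\\
\partial\hat G&=\frac1A\sum_{t=1}^A\big(\partial G_{j_t}(x)-\partial G_{j_t}(\phi_{j_t})\big)+\frac1m\sum_{j=1}^m\partial G_j(\phi_j).
\end{aligned}
$$

With $g=(\partial\hat G)^{\mathsf T}\nabla F_i(\hat G)$, it sets

$$
x^+=x-\eta(g+\beta_i),\qquad \beta_i^+=\beta_i-\lambda n\eta(g+\beta_i),\tag{2}
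$$

and leaves the other $\beta$'s unchanged. We start with $\frac1n\sum_i\beta_i=\lambda x$, and (2) preserves this relation. (The initialization printed in [1] omits $\lambda$, but the proofs there use the relation in this form.)

The first lemma bounds the second moment and the bias of $g$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Fix $x$ and the reference points, and let $D^2=\frac1m\sum_j\|x-\phi_j\|^2$. Then, for every $y$,*

$$
E\|g-\nabla f_i(y)\|^2\le L^2\big(\|x-y\|^2+D^2/A\big),\tag{3}
$$

$$
\|Eg-\nabla f(x)\|\le\lambda\gamma D.\tag{4}
$$

Fix weights $a,b>0$ and a step $\eta>0$ with

$$
\frac ab\le\frac{(1-n\lambda\eta)\lambda}{\eta}.\tag{5}
$$

This condition appears in all four theorems of [1], and it implies $\eta\lambda<1$. After $k$ steps, define

$$
X_k^2=E\|x_k-x^*\|^2,\qquad Y_k^2=\frac1m\sum_jE\|\phi_j^k-x^*\|^2,\qquad C_k=aX_k^2+\frac bn\sum_iE\|\beta_i^k-\beta_i^*\|^2 .
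$$

**Lemma 2.** *Suppose Assumptions 1 and 2 and condition (5) hold. Then*

$$
C_{k+1}\le(1-\eta\lambda)C_k+a\eta\lambda\,Q_k,\tag{6}
$$

*where*
$$Q_k=(\kappa-1)X_k^2+2\gamma X_k(X_k+Y_k)+\nu(X_k+Y_k)^2 ,$$
*and one may take*

- *(I) $\kappa=L^2b/a$ and $\nu=L^2b/(aA)$, in all cases;*
- *(II) $\kappa=0$ and $\nu=2L^2b/(aA)$, if Assumption 3 holds and $a/b\ge\lambda L_f$.*

**Remark 1.** Convexity of the individual functions affects only $(\kappa,\nu)$. The choice between SVRG and SAGA affects only $Y_k$.

## 4 The two variance-reduced methods

### 4.1 Estimating $G$ by SVRG

**SCDF-SVRG.** In epoch $s=0,1,\dots$:

1. Start from $(x_0,\beta^0)=(\tilde x_s,\tilde\beta^s)$, and set $\phi_j=\tilde x_s$ for all $j$.
2. Take $K$ steps (2), keeping the reference points fixed.
3. Set $(\tilde x_{s+1},\tilde\beta^{s+1})=\frac1K\sum_{k=1}^K(x_k,\beta^k)$.

Averaging also preserves the relation between $x$ and $\beta$. Let
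$$\tilde C_s=aE\|\tilde x_s-x^*\|^2+\frac bn\sum_iE\|\tilde\beta^s_i-\beta_i^*\|^2 .$$

#### 4.1.1 Convergence analysis

We begin with the case in which the individual functions may be non-convex.

**Theorem 1.** *Suppose Assumptions 1 and 2 and condition (5) hold, and let*
$$\sigma=4\gamma^2+L^2\Big(1+\frac4A\Big)\frac ba .$$
*If $\sigma\le1$, then SCDF-SVRG satisfies*

$$
\tilde C_s\le\Big(\frac1{\eta\lambda K}+\sigma\Big)^s\tilde C_0.\tag{7}
$$

*If $\gamma\le3/8$, the same statement holds with $4\gamma^2$ replaced by $1/2$ in the definition of $\sigma$.*

To compare this with [1, Theorem 1], substitute the value $q=A\lambda/(4U)$ prescribed there. The printed factor becomes

$$
\rho=\frac1{\eta\lambda K}+\frac{d_2}{a\eta\lambda}=\frac1{\eta\lambda K}+\frac12+4(U+V)\Big(1+\frac2A\Big)\frac ba .
$$

The printed conditions become (5) and $a/b\ge16(U+V)/(A-8U/\lambda^2)$, where the denominator is understood to be positive. The statement asserts convergence only when $\rho<1$.

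**Corollary 1.** *Suppose Assumptions 1 and 2 and condition (5) hold, $A>8U/\lambda^2$ and $\rho\le1$. If $A\ge9$ or $A\ge8U/\lambda^2+1$, then $\tilde C_s\le\rho^s\tilde C_0$.*

**Remark 2.** The printed bound can fail when $\rho>1$ (Example 1), and also when $\rho<1$ and $A=1$ (Example 2). Corollary 1 leaves undecided only the case $2\le A\le8$ with $A-1<8U/\lambda^2<A$, where it asks for one more sample.

Convex individual functions allow a longer step.

**Theorem 2.** *Suppose Assumptions 1–3 and condition (5) hold, $a/b\ge\lambda L_f$, and*
$$\sigma=4\gamma^2+\frac{8L^2}{A}\,\frac ba\le1 .$$
*Then SCDF-SVRG satisfies (7).*

**Remark 3.** Theorems 2–4 of [1] involve the quantity
$$R_x=\lambda^{-1}\max\{\|x-x^*\|^2: f(x)\le f(x_0)\}.$$
All three fail for small $R_x$ (Examples 2 and 3), and $\lambda^{-2}$ takes its place here. In place of $\sigma$, [1, Theorem 2] has $2R_xU/A+4(U+V)b/(aA)$. For $A\ge2$, our $\sigma$ is at most four times this expression with $R_x=\lambda^{-2}$. With $a/b=\lambda L_f$, condition (5) allows $\eta=1/(L_f+n\lambda)$, which exceeds the printed step.

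### 4.2 Estimating $G$ by SAGA

**SCDF-SAGA.** Start with $\phi_j^0=x_0$ for all $j$. For $k=0,1,\dots$:

1. Take one step (2).
2. Set $\phi_j^{k+1}=x_k$ for each sampled index $j$, and keep the other reference points.

Each reference point is therefore refreshed with probability
$$p=1-(1-1/m)^A\ge A/(A+m).$$

#### 4.2.1 Convergence analysis

We require

$$
p>\eta\lambda,\qquad 8\omega\gamma^2<1,\qquad\text{where }\ \omega=1+\frac p{p-\eta\lambda}.\tag{8}
$$

Given $(\kappa,\nu)$ from Lemma 2, put $\tau=4\gamma^2+2\nu$, and consider weights $c$ with

$$
\frac{\tau}{p-\eta\lambda}\le\frac c{a\eta\lambda}\le\frac{1/2-\kappa-\tau}{p}.\tag{9}
$$

**Theorem 3.** *Suppose Assumptions 1 and 2 and conditions (5) and (8) hold, and*
$$\frac ab\ge\frac{2L^2(1+2\omega/A)}{1-8\omega\gamma^2}.$$
*With the choice (I), the range (9) is nonempty, and for every $c$ in it SCDF-SAGA satisfies*

$$
C_k+cY_k^2\le(1-\eta\lambda)^k\,(C_0+cY_0^2).\tag{10}
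$$

**Theorem 4.** *Suppose Assumptions 1–3 and conditions (5) and (8) hold, and*
$$\frac ab\ge\max\Big\{\lambda L_f,\ \frac{8\omega L^2/A}{1-8\omega\gamma^2}\Big\}.$$
*Then the conclusion of Theorem 3 holds with the choice (II).*

**Remark 4.** The potential and the factor $1-\eta\lambda$ are those of [1], whose weight $cn$ is our $c$. The condition $p>\eta\lambda$ replaces $A/n>\eta\lambda$. This change is needed because $Y_k^2\ge(1-p)^kY_0^2$.

**Remark 5.** If $A\ge1+48U/\lambda^2$ and $\eta\lambda\le p/2$, then $\omega\le3$ and $8\omega\gamma^2\le1/2$. For the largest such step allowed by the theorems, $1/(\eta\lambda)$ is

- $O(n+m/A+L^2/\lambda^2)$ in Theorem 3;
- $O(n+m/A+L_f/\lambda+L^2/(A\lambda^2))$ in Theorem 4.

## 5 Counterexamples to the printed statements

In this section $N=\lambda=1$. Let $H$ be the even convex function with $H(0)=0$ and $H'(y)=\max\{-3,\min\{y,3\}\}$.

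For $t>0$, replace $F_i$, $G_j$ and $\beta^0$ by $t^2F_i(\cdot/t)$, $tG_j(\cdot/t)$ and $t\beta^0$. This multiplies all iterates by $t$ and $R_x$ by $t^2$, while $U$, $V$ and $L_f$ are unchanged. A finite $R_x$ may therefore be taken arbitrarily small.

Put $d=1/2$ and $\omega_0=1+A/(A-\eta n)$. As $R_x\to0$, the conditions of [1], apart from (5), reduce to the following. Here $c$ is normalized as in [1].

- **[1, Theorem 2]:** $\eta\le1/(4L_f+n)$, $(U+2V)/A\ge L_f$ and $a/b\ge4(U+2V)/A-2L_f$.
- **[1, Theorem 3]:** $A>\eta n$, $a/b\ge W$, $\eta\le1/(W+n)$ and $cA\le\eta(a-2b(U+V/A))$, where $W=2U+2\omega_0V/A$.
- **[1, Theorem 4]:** $A\ge(2+\sqrt2)\eta n$, $a/b\ge4L_f$, $\eta\le1/(4L_f+n)$, $\omega_0(U+V)/A\ge L_f$ and $cA\le\eta(a/2-4b(U+V)/A+2bL_f)$.

The examples satisfy the relevant inequalities in this list strictly, so they meet the printed conditions for small $R_x$.

**Example 1 (the step size in [1, Theorems 1 and 3]).** Take $n=m=1$, $F(y)=y$, $G=5H$, $a=b$ and $\eta=1/2$. Here $V=25$. Any $L_F>0$ is valid, so we may take $U=1/4$. The conditions of both theorems hold for large $A$ and small $c$.

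Both methods reduce to $x_{k+1}=-2x_k$ while $|x_k|\le3$. This contradicts [1, Theorem 3]. With $x_0=2^{-K}$, the ratio $\tilde C_1/\tilde C_0$ is unbounded in $K$ while $\rho$ is bounded. Thus [1, Theorem 1] can fail when $\rho>1$.

**Example 2 (the mini-batch in [1, Theorems 1 and 2]).** Take $n=A=1$, $m=2$ and $x_0=1$. With $u=x-1$, define
$$\chi(x)=u-\tfrac15\tanh(10u),\qquad \psi(x)=\big(\chi'(x)-\chi'(1)\big)H'(\chi(x)).$$
Then $|\chi'|\le1$, and $\psi$ is bounded and Lipschitz. For $x\in[-1,1]$,
$$|\psi(x)-2u|=\big|2u\operatorname{sech}^2(10u)+\tfrac25\tanh^3(10u)\big|\le\tfrac35 .$$

In both cases below, $x^*=0$, and the first epoch is a deterministic iteration $x_{k+1}=x_k-\eta\zeta(x_k)$ with $\zeta(1)>0$. For small $\eta$ the iteration map is increasing, so $x_k$ decreases to the largest zero $z<1$ of $\zeta$. Hence $\tilde C_1/\tilde C_0\to z^2$ as $K\to\infty$. We choose $b/a$ small, then $\eta$ small, then $K$ large.

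(a) Let $G_{1,2}=\pm\chi$ and $F=-H/3$. Then $P=x^2/2$ and $8U=8/9<A$. The function $\zeta=x-\psi/3$ is positive on $[-1,1]$, so $z^2>1$. But $\rho$ is close to $1/2$, which contradicts [1, Theorem 1].

(b) Let $G_{1,2}(x)=(x,\pm\chi(x))$ and $F(y)=H(y_1)+H(y_2)$. Then $f=H$, $L_f=1$, $U=4$, and $R_x$ is finite. The function $\zeta=x+H'+\psi$ is negative at $1/4$, so $z^2>1/16$. After rescaling, the factor in [1, Theorem 2] is arbitrarily small, a contradiction.

**Example 3 (the mini-batch in [1, Theorems 3 and 4]).** Fix $\ell\ge1$. Let $G_j(x)=x$ and $F_i=F$, where
$$F'(y)=\min\{y,1\}\quad(y\ge0),\qquad F'(y)=\ell\max\{2y,-1\}\quad(y\le0).$$
Then $x^*=0$, $L_f=2\ell$, $U=4\ell^2$, $V=0$, and $R_x$ is finite. Take $n=m$ large, $A=1$, $\eta=1/(4m)$, $(a,b,c)=(1,1/m,\eta/4)$ and $\beta_i^0=x_0=1$.

After rescaling, the conditions of both printed theorems hold. In the original scale, either theorem would give
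$$Ex_k^2\le(a+bn+cn)(1-\eta)^k\le3(1-\eta)^k.$$
Hence $E|x_k|\le2\theta^k$, where $\theta=1-1/(8m)$. The table update then gives $\frac1m\sum_jE|\phi_j^k|\le3\theta^k$ by induction.

Here $\hat G_k=x_k+\bar\phi^k-\phi_j^k$, where $\bar\phi^k$ is the table average and $j$ is the sampled index. Let $\pi_k=\Pr(\hat G_k\le-1/2)$. Summing the updates gives
$$1=\eta\sum_{k\ge0}E\big[x_k+F'(\hat G_k)\big]\le\eta\sum_{k\ge0}(10\theta^k-\ell\pi_k)=20-\eta\ell\sum_{k\ge0}\pi_k .$$

Now let $32m\le k<33m$. By Markov's inequality, $x_k+\bar\phi^k\le1/2$ with probability at least $1-10e^{-4}>3/4$. The fraction of indices missed by $33m$ draws tends to $e^{-33}$ in probability. So for large $m$, with probability at least $3/4$, a fraction at least $e^{-34}$ of the table still equals $1$ at time $k$.

The next index is independent of these two events, so $\pi_k\ge e^{-34}/2$. Therefore $\ell e^{-34}/8\le19$, which is false for large $\ell$.

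## 6 Conclusions

The linear convergence of both SCDF methods follows from the single recursion (6), with or without convexity of the individual functions. A mini-batch of order $1+U/\lambda^2$ controls the bias from every starting point. The level-set quantity $R_x$ cannot serve this purpose.

## Appendix

### A Analysis tool

For a random vector or matrix $Z$, write
$$\operatorname{Var}Z=E\|Z-EZ\|^2=E\|Z\|^2-\|EZ\|^2.$$
If $\bar Z$ is the average of $A$ independent copies of $Z$ and $z$ is fixed, expanding the square gives

$$
E\|\bar Z-z\|^2=\|EZ-z\|^2+\tfrac1A\operatorname{Var}Z.\tag{11}
$$

For $A>1$, convexity gives $\|z-z'\|^2\le A\|z\|^2+\frac A{A-1}\|z'\|^2$. Hence, for any jointly distributed $Z$ and $Z'$,

$$
\tfrac1A\operatorname{Var}(Z-Z')\le\operatorname{Var}Z+\tfrac1{A-1}\operatorname{Var}Z'.\tag{12}
$$

### B Proof of SCDF-SVRG

**Proof of Theorems 1 and 2.** In both theorems $\sigma=4\gamma^2+\kappa+4\nu$, with the choices (I) and (II) respectively. Fix an epoch, so that $C_0=\tilde C_s$, and put $r=\sqrt{C_0/a}$. We show by induction that

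$$
C_k\le\big(\sigma+(1-\sigma)(1-\eta\lambda)^k\big)C_0.\tag{13}
$$

This is an equality for $k=0$. If it holds for $k$, then $C_k\le C_0$, so $X_k\le r$. Also $Y_k=X_0\le r$. Completing the square,

$$
2\gamma X_k(X_k+Y_k)-X_k^2\le\gamma^2(X_k+Y_k)^2\le4\gamma^2r^2.\tag{14}
$$

Thus $Q_k\le\sigma r^2$, and (6) gives $C_{k+1}\le(1-\eta\lambda)C_k+\eta\lambda\sigma C_0$. This yields (13) for $k+1$.

By convexity of the squared norm and (13),
$$\tilde C_{s+1}\le\frac1K\sum_{k=1}^KC_k\le\Big(\sigma+\frac1{\eta\lambda K}\Big)\tilde C_s ,$$
which proves (7).

If $\gamma\le3/8$, the left side of (14) is also at most $X_k(3r-X_k)/4\le r^2/2$, since $0\le X_k\le r$. The same argument then applies with $1/2$ in place of $4\gamma^2$. ∎

**Proof of Corollary 1.** If $A\ge8U/\lambda^2+1$, then $\gamma^2\le1/8$. If $A\ge9$, then $\gamma^2\le A/(8(A-1))\le9/64$. In both cases $\gamma\le3/8$. Moreover,
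$$L^2(1+4/A)\le4(U+V)(1+2/A).$$
The last assertion of Theorem 1 therefore applies, with a factor at most $\rho$. ∎

### C Proof of SCDF-SAGA

**Proof of Theorems 3 and 4.** The range (9) is nonempty exactly when $\kappa+\omega\tau\le1/2$. Substituting (I) or (II) shows that this follows from the stated lower bound on $a/b$.

The inequalities $2\gamma X(X+Y)\le\frac12X^2+2\gamma^2(X+Y)^2$ and $(X+Y)^2\le2X^2+2Y^2$ give
$$Q_k\le-(\tfrac12-\kappa-\tau)X_k^2+\tau Y_k^2 .$$
By (9), it follows that
$$a\eta\lambda Q_k\le-cpX_k^2+c(p-\eta\lambda)Y_k^2 .$$
The table update gives $Y_{k+1}^2=(1-p)Y_k^2+pX_k^2$. Adding $c$ times this identity to (6), we obtain
$$C_{k+1}+cY_{k+1}^2\le(1-\eta\lambda)(C_k+cY_k^2),$$
and (10) follows. ∎

### D Convergence bound analysis

#### D.1 Bounding the estimated gradient

**Proof of Lemma 1.** The estimator $\hat G$ averages $A$ independent copies of a vector with mean $G(x)$ and variance at most $E\|G_j(x)-G_j(\phi_j)\|^2\le B_G^2D^2$. The same holds for $\partial\hat G$, with mean $\partial G(x)$ and with $L_G$ in place of $B_G$. Put $T^2=\|x-y\|^2+D^2/A$. By (11),

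$$
E\|\hat G-G(y)\|^2\le B_G^2T^2,\qquad E\|\partial\hat G-\partial G(y)\|^2\le L_G^2T^2.\tag{15}
$$

Inserting $(\partial G(y))^{\mathsf T}\nabla F_i(\hat G)$ between $g$ and $\nabla f_i(y)$ gives
$$\|g-\nabla f_i(y)\|\le B_F\|\partial\hat G-\partial G(y)\|+B_GL_F\|\hat G-G(y)\| .$$
Minkowski's inequality and (15) prove (3).

For (4), fix a unit vector $u$, and let $Z=\partial G_j(x)u$ and $Z'=\partial G_j(\phi_j)u$ with $j$ uniform. For $A>1$, (11) and (12) give
$$E\|\partial\hat Gu\|^2=\|EZ\|^2+\frac{\operatorname{Var}(Z-Z')}A\le E\|Z\|^2+\frac{\operatorname{Var}Z'}{A-1}\le\frac{A}{A-1}B_G^2 .$$
For $A=1$, we use $\|\partial\hat Gu\|\le3B_G$ instead.

The index $i$ is independent of the mini-batch, and $E\,\partial\hat G=\partial G(x)$. So, by Cauchy–Schwarz and (15) with $y=x$,
$$
\begin{aligned}
\langle Eg-\nabla f(x),u\rangle&=E\big\langle\nabla F(\hat G)-\nabla F(G(x)),\,\partial\hat Gu\big\rangle\\
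&\le\frac{L_FB_GD}{\sqrt A}\,\big(E\|\partial\hat Gu\|^2\big)^{1/2}\le\lambda\gamma D .
\end{aligned}
$$
Taking the supremum over $u$ proves (4). ∎

#### D.2 Bounding the distance to the optimal solution

**Proof of Lemma 2.** Condition on the state before the step. Write
$$e=x-x^*,\qquad w_i=\beta_i-\beta_i^*,\qquad h=g-\nabla f_i(x^*),\qquad v=g+\beta_i=h+w_i,$$
and let $\Phi=a\|e\|^2+\frac bn\sum_l\|w_l\|^2$. Condition (5) says that $\eta(a+bn\lambda^2)\le b\lambda$. Expanding (2),

$$
\begin{aligned}
\Phi^+-\Phi&=-2a\eta\langle v,e\rangle-2b\lambda\eta\langle v,w_i\rangle+\eta^2(a+bn\lambda^2)\|v\|^2\\
&\le-2a\eta\langle v,e\rangle+b\lambda\eta\big(\|h\|^2-\|w_i\|^2\big).
\end{aligned}
$$

Let $\mu=\langle\nabla f(x)-\nabla f(x^*),e\rangle$, which is nonnegative because $f$ is convex. Since $Ew_i=\lambda e$, inequality (4) gives
$$\langle Ev,e\rangle\ge\lambda\|e\|^2+\mu-\lambda\gamma D\|e\|.$$
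Therefore

$$
E\Phi^+\le(1-\eta\lambda)\Phi+a\eta\lambda\Big[\Big(\frac baE\|h\|^2-\frac{2\mu}\lambda\Big)-\|e\|^2+2\gamma\|e\|D\Big].\tag{16}
$$

We claim that $\frac baE\|h\|^2-2\mu/\lambda\le\kappa\|e\|^2+\nu D^2$. In case (I), this follows from (3) with $y=x^*$.

In case (II), adding Assumption 3 for the pairs $(x,x^*)$ and $(x^*,x)$ gives $E\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le L_f\mu$. Together with (3) for $y=x$, this gives
$$E\|h\|^2\le2L_f\mu+2L^2D^2/A .$$
The claim follows because $bL_f/a\le1/\lambda$.

Finally, insert the claim into (16) and take the expectation over the state. Minkowski's inequality gives $ED^2\le(X_k+Y_k)^2$, and Cauchy–Schwarz then gives $E[\|e\|D]\le X_k(X_k+Y_k)$. This proves (6). ∎

## References

[1] L. Liu, J. Liu and D. Tao. Duality-free methods for stochastic composition optimization. arXiv:1710.09554, 2017. All comparisons refer to this arXiv version.

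[2] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[3] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NIPS, 2014.

[4] T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. NIPS, 2015. arXiv:1506.03662.

[5] F. Zhu, R. W. Heath Jr. and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

[6] S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. ICML, 2016. arXiv:1602.01582.

[7] X. Lian, M. Wang and J. Liu. Finite-sum composition optimization via variance reduced gradient descent. AISTATS, 2017. arXiv:1610.04674.

[8] J. Zhang and L. Xiao. A composite randomized incremental gradient method. ICML, PMLR 97:7454–7462, 2019.

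[9] H. R. Feyzmahdavian, A. Aytekin and M. Johansson. A delayed proximal gradient method with linear convergence rate. IEEE MLSP, 2014.

[10] M. Gürbüzbalaban, A. Ozdaglar and P. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. SIAM Journal on Optimization, 2017. arXiv:1506.02081.
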